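\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,tcolorbox}
\usepackage{fullpage}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ld}{\mathtt{L}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\R}{\mathtt{R}}

\tcbset{rounded corners, colback=white, before skip=0.2cm,
        after skip=0.5cm, boxrule=1.5pt, arc=5pt}

\title{Online Classification with Nested Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

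\begin{abstract}
We study online learners that predict a ranking of the labels, and ask whether
one such learner can be optimal for all list sizes at once. For a fixed size
$k$, the optimal deterministic mistake bound is the $(k+1)$-ary Littlestone
dimension $\Ld_k$. We show that the price of serving every $k$ with a single
ranking is exactly $4$, in two senses. Every class has a deterministic learner
whose top $k$ labels miss the true label at most $4\Ld_k$ times, for all $k$,
and another whose top $4k$ labels miss it at most $\Ld_k$ times. Neither constant
can be improved. For a fixed weighting of the list sizes, the price is exactly $e$.

Randomization reduces the price to a lower-order term, which we determine
together with its leading constant. If $\R_k$ is the optimal expected mistake
bound for size $k$, then one randomized learner achieves
$\R_k+(1+o(1))\sqrt{\R_k\ln \R_k}$ for all $k$, and this is tight. None of these
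bounds depends on the number of labels. We also characterize the mistake bounds
that a deterministic learner can attain simultaneously on a given class, using
mistake trees of mixed arity.
\end{abstract}

\section{Introduction}

A system that predicts with a list usually obtains it by sorting the labels and
cutting the sorted order somewhere. The system often does not choose where. The
same recommendations are shown on a phone and on a television, and the same image
classifier is scored by its top-$1$ error and by its top-$5$ error. In such cases
the lists of different sizes are \emph{nested}, and all of them should be good.

Learning theory has studied lists one size at a time. \citet*{MSTY23} introduced
list online classification and proved that the optimal deterministic mistake
bound with lists of size $k$ is the $(k+1)$-ary Littlestone dimension $\Ld_k$.
The size is also fixed in advance in the work on list PAC learning
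\citep{CP23,Pab26} and on private list learning \citep{HMST25}. The optimal
algorithm of Moran et al., the List SOA, does sort the labels, but its sorting
key depends on $k$. The sequence $\Ld_1\ge \Ld_2\ge\cdots$ is thus attained by
different algorithms, whose lists need not be nested.

If the distribution of the next label is known there is no conflict, since
sorting by probability is best for every $k$; see \citet*{LHS16} for surrogate
losses that are calibrated for the top-$k$ error. In the adversarial setting,
\citet*{RST23} characterize the learnability of ranking hypotheses under a given
loss. There are also forecasters that give sublinear regret to many decision
makers at once \citep{KLST23,NRRX23}. Their guarantees grow with the length of
the input, so they do not yield mistake bounds. To our knowledge the following
questions have not been considered.

\begin{tcolorbox}
\begin{center}Guiding Questions\end{center}
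\begin{itemize}
\item Can a single online ranking attain the optimal mistake bound for every list
size? If not, how much must be lost?
\item Does the answer change when the learner may randomize?
\end{itemize}
\end{tcolorbox}

\subsection{Our Contribution}

\paragraph{Characterization (Theorem~\ref{thm:char}).}
We determine which vectors of mistake bounds a deterministic ranking can
guarantee on a given class. The only obstructions are shattered mistake trees
whose out-degree may vary from node to node. The matching algorithm gives each
label a deadline and sorts by deadlines.

\paragraph{Deterministic Rankings (Theorems~\ref{thm:four} and~\ref{thm:weighted}).}
Nesting costs a factor of exactly $4$, which can be paid either in mistakes or in
list size. When the list sizes are weighted, as in the reciprocal-rank loss, it
costs a factor of exactly $e$. These are the constants of the \emph{online
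bidding} problem, and our upper bounds adapt the doubling schemes of
\citet*{CKNY08} and \citet*{LNRW06} for the incremental median problem of
\citet{MP03}. The new part is the lower bounds. We construct finite hypothesis
classes on which every learner, however it adapts to the data, can be forced to
commit to a sequence of bids and to pay for them. For metric medians, Chrobak et
al.\ prove that $4$ is the optimal factor in size, while their bounds on the
factor in cost are $2$ and $8$. In the present model both factors can be
determined.

\paragraph{Randomized Rankings (Theorem~\ref{thm:rand}).}
The analogy with bidding suggests that randomization should improve $4$ to $e$.
It does much better. For large mistake bounds the factor tends to $1$, even when
we compare with the best \emph{randomized} learner for each size. The remaining
overhead is $(1+o(1))\sqrt{\R_k\ln\R_k}$, and we prove a matching lower bound,
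including the leading constant. The same method gives simultaneous regret bounds
in the agnostic case (Theorem~\ref{thm:agn}).

\subsection{Organization}
Section~\ref{sec:def} recalls the list model and defines rankers. The results are
stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:future} lists open questions.

\section{Definitions and Background}\label{sec:def}

We use the framework of \citet{MSTY23}. The domain is $\X$, the label space $\Y$
has finite size $L\ge2$, and $[n]=\{1,\dots,n\}$.

\paragraph{Pattern Classes.}
A pattern class $\cP$ is a set of finite sequences of examples
$(x,y)\in\X\times\Y$ that is closed under taking subsequences. Its members are
called realizable, and the class to be learned is assumed to be nonempty. We
write $\cP_{x\to y}=\{S:(x,y)\circ S\in\cP\}$, where $\circ$ is concatenation.
This is a pattern class contained in $\cP$, and it may be empty. A hypothesis
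class $\cH\subseteq\Y^\X$ is identified with the class of sequences that agree
with one of its members. Our mistake bounds hold for all pattern classes, and our
lower bounds hold already for single-labeled hypothesis classes.

\paragraph{List Learners.}
A $k$-list learner maps the past examples and the current instance to a set of
$k$ labels or, if it is randomized, to a distribution over such sets. We denote
by $\M(\A;S)$ the expected number of rounds of $S$ in which the list of $\A$
misses the true label. Let $\R_k(\cP)$ be the least possible value of
$\sup_{S\in\cP}\M(\A;S)$ over randomized $k$-list learners.\footnote{The least
value is attained: the learners form a compact product of simplices, on which
each $\M(\cdot\,;S)$ is continuous. The same holds for the optimal regret in
Section~\ref{sec:agn}.}

\paragraph{Mistake Trees.}
A mistake tree is a finite rooted tree in which every internal node carries an
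instance and the edges leaving a node carry distinct labels. A branch, that is, a
root-to-leaf path, spells a sequence of examples. The tree is shattered by $\cP$
if all these sequences are in $\cP$. In particular, a single leaf is shattered by
every nonempty class. The dimension $\Ld_k(\cP)$ is the supremum of the depths of
shattered complete $(k+1)$-ary trees. It is non-increasing in $k$ and vanishes
for $k\ge L$. We use one result of \citet{MSTY23}, which extends that of
\citet{Lit88} for $k=1$:
\begin{quote}
\emph{The optimal mistake bound of deterministic $k$-list learners on $\cP$
equals $\Ld_k(\cP)$.}
\end{quote}
In particular, $\R_k(\cP)\le\Ld_k(\cP)$.

\paragraph{Rankers.}
A ranking is a bijection $\pi:\Y\to[L]$, where $\pi(y)$ is the position of $y$.
A \emph{ranker} maps the past examples and the current instance to a ranking or,
if it is randomized, to a distribution over rankings. If $\pi_t$ is the ranking
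that $\A$ outputs in round $t$ of $S=\{(x_t,y_t)\}_{t=1}^T$, we put
\[
\M_k(\A;S)=\sum_{t=1}^T\Pr[\pi_t(y_t)>k],\qquad
\M_k(\A;\cP)=\sup_{S\in\cP}\M_k(\A;S).
\]
Here $k$ may be any positive real number. For integer $k\le L$ the top $k$ labels
form a $k$-list learner. Hence $\M_k(\A;\cP)\ge\R_k(\cP)$, and
$\M_k(\A;\cP)\ge\Ld_k(\cP)$ if $\A$ is deterministic. The \emph{last label} of a
set $G\subseteq\Y$ is its member with the largest position. That position is at
least $|G|$.

\section{Results}\label{sec:results}

\subsection{Warmup: Three Labels}

Bounds in terms of the size of a class do not reveal any conflict between list
sizes. Rank the labels by the number of consistent hypotheses that vote for them.
If the true label is outside the top $k$, then at most a $1/(k+1)$ fraction of
these hypotheses survives. Thus $\M_k\le\log_{k+1}|\cH|$ for all $k$
simultaneously.

The optimal bounds behave differently. Let $\Y=\{a,b,c\}$, fix integers
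$D>d\ge1$, and let $\cP$ consist of the sequences with at most $d$ labels equal
to $a$ and at most $D$ labels in $\{b,c\}$. The constant lists $\{a\}$ and
$\{b,c\}$ show that $\Ld_1\le D$ and $\Ld_2\le d$. Against a deterministic ranker,
reveal the last label of $\Y$ until one of the two quotas is used up. If it is
the quota of $\{b,c\}$, then $\M_2\ge D$. Otherwise, continue with the last label
of $\{b,c\}$ until that quota is used up as well, which gives $\M_1\ge D+d$. One
of the two sizes therefore loses a factor of $\min\{D/d,\,1+d/D\}$, which can be
made arbitrarily close to the golden ratio. With more labels such conflicts
accumulate, and the question is how far.

\subsection{Deterministic Rankings}

\subsubsection{Characterization}

\begin{definition}[Profiles]
The profile of a deterministic ranker $\A$ on $S$ is the vector
$(\M_k(\A;S))_{k=1}^{L-1}$. The profile of a branch of a mistake tree is the
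vector whose $k$-th entry is the number of nodes on the branch with more than $k$
children.
\end{definition}

\begin{theorem}[Attainable Profiles]\label{thm:char}
Let $\cP$ be a pattern class, and let $\cD\subseteq\mathbb{Z}_{\ge0}^{L-1}$ be
downward closed in the coordinatewise order. The following are equivalent:
\begin{enumerate}
\item Some deterministic ranker has its profile in $\cD$ on every realizable
sequence.
\item Every mistake tree shattered by $\cP$ has a branch whose profile is in
$\cD$.
\end{enumerate}
\end{theorem}

The ranker is the Ranking SOA of Figure~\ref{fig:soa}. When $\cD$ constrains a
single coordinate, it is enough to consider trees of a single arity. The warmup
shows that this is not enough in general.

\subsubsection{The Price of Nesting}

\begin{theorem}[All List Sizes at Once]\label{thm:four}
Every pattern class $\cP$ has deterministic rankers $\A$ and $\A'$ such that, for
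all $k\in[L-1]$,
\[
\M_k(\A;\cP)\le 4\,\Ld_k(\cP)\qquad\text{and}\qquad
\M_{4k}(\A';\cP)\le \Ld_k(\cP).
\]
Both constants are optimal. For every $1\le C<4$ there are finite hypothesis
classes $\cH$ and $\cH'$ such that:
\begin{enumerate}
\item Every deterministic ranker $\A$ has $\M_k(\A;\cH)>C\,\Ld_k(\cH)$ for some
$k$.
\item Every deterministic ranker $\A$ has $\M_{Ck}(\A;\cH')>\Ld_k(\cH')$ for some
$k$.
\end{enumerate}
\end{theorem}

The upper bounds use the list learners as black boxes, so they apply to any
family of deterministic list learners with known mistake bounds. An example is
the List Perceptron of \citet{MSTY23} when the radius and the margins are known.

Theorems~\ref{thm:char} and~\ref{thm:four} have a consequence that does not
mention learning. For a rooted tree, let $s_k$ be the largest depth of a complete
$(k+1)$-ary tree that it contains as a subdivision, with edges directed away from
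the root. These are the higher-arity versions of the Horton--Strahler number;
see \citet*{BDR21}.

\begin{corollary}[Trees]\label{cor:trees}
Every finite rooted tree has a branch which, for all $k\ge1$ simultaneously,
contains at most $4s_k$ nodes with more than $k$ children. The constant $4$ is
optimal.
\end{corollary}

\subsubsection{Weighted List Sizes}

Suppose that position $r$ incurs a penalty $\varphi(r)$, where $\varphi$ is
non-decreasing and $\varphi(1)=0$. Examples are the number of wrong guesses
$r-1$, the description length $\log r$, and the reciprocal-rank loss $1-1/r$. The
total penalty is $\sum_k c_k\M_k(\A;S)$, where $c_k=\varphi(k+1)-\varphi(k)$. In
the next theorem, terms with $c_k=0$ are omitted.

\begin{theorem}[Fixed Weights]\label{thm:weighted}
For every pattern class $\cP$ and all $c_1,\dots,c_{L-1}\ge0$ there are a
deterministic ranker $\A$ and a randomized ranker $\A'$ such that, for every
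$S\in\cP$,
\[
\sum_k c_k\M_k(\A;S)\le e\sum_k c_k\Ld_k(\cP)\qquad\text{and}\qquad
\sum_k c_k\M_k(\A';S)\le \sum_k c_k\R_k(\cP).
\]
The constant $e$ is optimal, even for finite hypothesis classes.
\end{theorem}

\subsection{Randomized Rankings}

By Theorem~\ref{thm:weighted}, a randomized ranker loses nothing on any fixed
weighting. It does not follow that it can be optimal for all sizes, because the
adversary can watch the input unfold before deciding which size to attack. The
next theorem determines what this freedom is worth.

\begin{theorem}[Optimal Overhead]\label{thm:rand}
\leavevmode
\begin{enumerate}
\item {\bf Upper bound.} There is an absolute constant $C$ such that every
pattern class $\cP$ has a randomized ranker $\A$ with the following property. For
all $k\in[L-1]$ and all real $R\ge\max\{\R_k(\cP),16\}$,
\[
\M_k(\A;\cP)\le R+\sqrt{R\ln R}+C\sqrt{R\ln\ln R}.
\]
\item {\bf Lower bound.} For every $\varepsilon\in(0,1)$ and all sufficiently
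large $R$ there is a hypothesis class $\cH$ such that every randomized ranker
$\A$ has, for some $k$ with $\Ld_k(\cH)\le R$,
\[
\M_k(\A;\cH)\ge \Ld_k(\cH)+(1-\varepsilon)\sqrt{R\ln R}.
\]
\end{enumerate}
\end{theorem}

Since $\R_k\le\Ld_k$, the coefficient of $\sqrt{R\ln R}$ in the upper bound is
optimal, and it remains so if we only compete with deterministic list learners.
The proofs explain its value. Mistake bounds that differ by less than $\sqrt R$
need not be distinguished, so about $n=\sqrt R$ list sizes matter. These can be
made to fluctuate independently, and the largest of $n$ such fluctuations is
about $\sqrt{2R\ln n}$.

\subsection{Agnostic Case}\label{sec:agn}

We now drop the realizability assumption. The regret of a list learner on $S$ is
its expected number of mistakes minus the number of mistakes of the best
hypothesis in the class. The following by-product of the proof of
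Theorem~\ref{thm:rand} is close in spirit to the results of \citet{KLST23} and
\citet{NRRX23}.

\begin{theorem}[Simultaneous Regret]\label{thm:agn}
Fix a horizon $T$.
\begin{enumerate}
\item Let $\A_1,\dots,\A_n$ be list learners with list sizes $k_1,\dots,k_n$.
There is a randomized ranker $\A$ such that, for every $j$ and every $S$ of
length $T$,
\[
\M_{k_j}(\A;S)\le\M(\A_j;S)+2\sqrt{T\ln(j^2+j)}.
\]
\item Let $\rho_k$ be the optimal worst-case regret of $k$-list learners against
a given, possibly multi-labeled, hypothesis class. There is a randomized ranker
whose top $k$ labels have regret at most
$\rho_k+O\bigl(\sqrt{T\ln(2+\rho_k/\sqrt T)}\bigr)$, for every $k$.
\end{enumerate}
\end{theorem}

For deterministic rankers the first item fails even if we allow a constant
factor. Take disjoint nonempty sets $E_1,\dots,E_n\subseteq\Y$, and let $\A_j$
always predict $\Y\setminus E_j$. If the last label of $\Y$ is revealed in every
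round, then $\M_k=T$ for all $k<L$, while some $\A_j$ makes at most $T/n$
mistakes.

\section{Proofs}\label{sec:proofs}

\subsection{Attainable Profiles}

For $r\in[L]$ let $\mathbf e_r=(1[k<r])_{k=1}^{L-1}$. A true label at position
$r$ adds $\mathbf e_r$ to the profile of the ranker, and a node with $r$ children
adds $\mathbf e_r$ to the profile of a branch.

Given $\cD$, call a pair $(V,u)$ of a pattern class and a vector \emph{safe} if
every tree shattered by $V$ has a branch whose profile $w$ satisfies
$u+w\in\cD$. A safe pair stays safe when $V$ shrinks or $u$ decreases.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Ranking SOA}\end{center}
\textbf{Input:} A pattern class $\cP$ and a set $\cD$ such that $(\cP,0)$ is safe.

\textbf{Initialize:} $V=\cP$ and $u=0$.

For $t=1,2,\ldots$
\begin{enumerate}
\item Given $x_t$, assign to each label the deadline
$\delta(y)=\max\{r\in[L]:(V_{x_t\to y},\,u+\mathbf e_r)\text{ is safe}\}$.
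\item Output a ranking $\pi_t$ that lists the labels by non-decreasing deadline.
\item Given $y_t$, set $V\leftarrow V_{x_t\to y_t}$ and
$u\leftarrow u+\mathbf e_{\pi_t(y_t)}$.
\end{enumerate}
\end{tcolorbox}
\caption{The Ranking SOA}\label{fig:soa}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume Item~1 and take a shattered tree. Walk down from the root. At each node,
present its instance and reveal the last of the labels on its outgoing edges. The
position of that label is at least the out-degree. The resulting sequence is
realizable, and the ranker's profile on it dominates the profile of the branch.
So the profile of the branch is in $\cD$.

Item~2 says that $(\cP,0)$ is safe. We show by induction that the Ranking SOA
keeps $(V,u)$ safe. Suppose that it is safe at the start of round $t$. The
deadlines are well defined, because $\mathbf e_1=0$ and
$V_{x_t\to y}\subseteq V$.

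We claim that for each $r\in[L-1]$, at most $r$ labels have $\delta(y)\le r$.
Otherwise choose $r+1$ such labels. For each of them,
$(V_{x_t\to y},u+\mathbf e_{r+1})$ is unsafe, as witnessed by a tree shattered by
$V_{x_t\to y}$. Attach these trees to a new root carrying $x_t$, by edges
carrying the corresponding labels. The new tree is shattered by $V$. Each of its
branches has a profile $\mathbf e_{r+1}+w$ with
$u+\mathbf e_{r+1}+w\notin\cD$, which contradicts the safety of $(V,u)$.

It follows that the label at position $r$ has deadline at least $r$, since
otherwise the first $r$ labels would all have deadline at most $r-1$. Thus
$\pi_t(y_t)\le\delta(y_t)$, and the updated pair is safe. On a realizable
sequence $V$ stays nonempty, so it shatters a single leaf, and safety gives
$u\in\cD$. Finally, $u$ is the profile of the ranker.
\end{proof}

\subsection{Deterministic Upper Bounds}

The constructions in this subsection follow those of \citet{CKNY08} for medians.

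\begin{lemma}\label{lem:nest}
For $k\in[L]$, let $\A_k$ be a deterministic $k$-list learner with mistake bound
$d_k\in[0,\infty]$ on $\cP$, where $d_L=0$. Let $\lambda>1$ and $\xi\in[0,1)$,
and call the numbers $\lambda^{j+\xi}$, $j\in\mathbb Z$, bids. There is a
deterministic ranker $\A$ such that
$\M_k(\A;\cP)\le\frac{\lambda}{\lambda-1}\,b$ for every $k$ and every bid
$b\ge d_k$.
\end{lemma}

\begin{proof}
For a bid $b$, let $\kappa(b)=\min\{k:d_k\le b\}$. This function is
non-increasing. Let $k_1<\dots<k_s$ be its values. Run all the $\A_{k_i}$ on the
input, and let $P_1,\dots,P_s$ be their lists in the current round. Put
$Q_{s+1}=\Y$, and for $i=s,\dots,1$ choose a set $Q_i$ of size $k_i$ with
\[
P_i\cap Q_{i+1}\subseteq Q_i\subseteq Q_{i+1}.
\]
Output a ranking that has every $Q_i$ as a prefix.

Let $b\ge d_k$ be a bid, and write $\kappa(b)=k_i$, so that $k_i\le k$. Since
$Q_i\supseteq P_i\cap\dots\cap P_s$, we have
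$\M_k(\A;\cP)\le d_{k_i}+\dots+d_{k_s}$. Here $d_{k_i}\le b$. For $l>i$ we have
$k_l=\kappa(b_l)$, and hence $d_{k_l}\le b_l$, for distinct bids $b_l<b$. The sum
is therefore at most $b(1+\lambda^{-1}+\lambda^{-2}+\cdots)$.
\end{proof}

\begin{proof}[Proof of the deterministic upper bounds in
Theorems~\ref{thm:four} and~\ref{thm:weighted}]
Apply Lemma~\ref{lem:nest} with $d_k=\Ld_k(\cP)$. If $d_k=0$ then every bid
qualifies, so $\M_k(\A;\cP)=0$. Now consider the sizes with $0<d_k<\infty$.

For $\lambda=2$, the smallest bid $b\ge d_k$ is less than $2d_k$, which gives
$\M_k(\A;\cP)\le4d_k$.

For $\lambda=e$ and uniformly random $\xi$, this bid is distributed as $d_ke^U$
with $U$ uniform in $[0,1)$. Its mean is $(e-1)d_k$, so the bound of the lemma
has mean $e\,d_k$. Hence for some $\xi$ the weighted sum of these bounds is at
most $e\sum_kc_kd_k$.

To obtain the ranker $\A'$ of Theorem~\ref{thm:four}, run optimal learners for
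the sizes $\min\{2^j,L\}$, $j=0,1,\dots,\lceil\log_2L\rceil$, and concatenate
their lists in this order, skipping repeated labels. Given $k$, choose $j$ with
$k\le2^j<2k$. The $j$-th list lies within the first $2^{j+1}-1<4k$ positions, and
it misses the true label at most $\Ld_{2^j}(\cP)\le\Ld_k(\cP)$ times.
\end{proof}

\subsection{Deterministic Lower Bounds}

All our hard classes have the same form. Fix a label $0\in\Y$. For $j\in[n]$, let
$A_j$ assign to every instance a list of $k_j$ labels that includes $0$, and let
$d_j\ge0$ be an integer. The \emph{budget class} of these lists is
\[
\cH=\bigl\{h\in\Y^\X:\ |\{x:h(x)\notin A_j(x)\}|\le d_j\ \text{ for all }j\in[n]\bigr\}.
\]

\begin{claim}\label{clm:budget}
The budget class satisfies $\Ld_{k_j}(\cH)\le d_j$ for all $j$. A sequence with
distinct instances is realizable if, for each $j$, at most $d_j$ of its examples
have $y_t\notin A_j(x_t)$.
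\end{claim}

\begin{proof}
Predict $A_j(x)$ on a new instance $x$, and include the known label on a repeated
one. This makes at most $d_j$ mistakes. For the second part, extend the sequence
to a hypothesis by giving all other instances the label $0$.
\end{proof}

A \emph{bidding sequence} for $n$ is a sequence of integers
$0=b_0<b_1<\dots<b_s=n$. We write $\sigma_i=b_1+\dots+b_i$. The next lemma is a
form of the known lower bounds for online bidding \citep{CKNY08}; the ratio
argument in its first part is credited there to Azar.

\begin{lemma}\label{lem:bid}
\leavevmode
\begin{enumerate}
\item For every $1\le C<4$ there is an $n$ such that every bidding sequence for
$n$ has an index $i$ with $\sigma_i>C(b_{i-1}+2)$.
\item Every bidding sequence for $n$ has
$\sum_{i} b_i/(b_{i-1}+1)\ge(e-o(1))\ln n$, where the $o(1)$ term depends only on
$n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first part fails, then infinitely many finite increasing sequences satisfy
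$\sigma_i\le C(b_{i-1}+2)$ for all $i$. This condition leaves finitely many
choices for $b_i$ given $b_{i-1}$, so by K\H{o}nig's lemma an infinite increasing
sequence satisfies it. Fix $C<C'<4$. For all large $i$ we have
$\sigma_{i+1}\le C'b_i=C'(\sigma_i-\sigma_{i-1})$. The ratios
$q_i=\sigma_i/\sigma_{i-1}$ then satisfy
$q_{i+1}\le C'(1-1/q_i)\le(C'/4)q_i$. So $q_i\to0$, which contradicts $q_i>1$.

For the second part let $m=\lceil\ln n\rceil$. Since $z\ge e\ln z$ for $z>0$,
every term with $b_i\ge m$ satisfies
\[
\frac{b_i}{b_{i-1}+1}\ge\frac{m}{m+1}\cdot\frac{b_i+1}{b_{i-1}+1}
\ge\frac{em}{m+1}\ln\frac{b_i+1}{b_{i-1}+1}.
\]
These bounds telescope to at least $\frac{em}{m+1}\ln\frac{n+1}{m}$.
\end{proof}

\subsubsection{Paying in Mistakes}

Let $\Y$ be the disjoint union of $\{0\}$ and groups $E_1,\dots,E_n$ with
$|E_j|=2^j$, so that $L=2^{n+1}-1$. Let $\X=[n(n+1)/2]$. Let $\cH$ be the budget
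class with $A_j(x)=\Y\setminus E_j$ and $d_j=j$. In other words, at most $j$
instances may receive a label from $E_j$. Here $k_j=L-2^j$ and
$\Ld_{k_j}(\cH)\le j$.

\begin{lemma}\label{lem:quota}
For every deterministic ranker $\A$ there are a realizable sequence $S$ and a
bidding sequence for $n$ such that $\M_{k_j}(\A;S)\ge\sigma_i$ whenever
$b_{i-1}<j\le n$.
\end{lemma}

\begin{proof}
Present the instances $1,2,\ldots$ in phases. In phase $i$, always reveal the
last label of $G_i=\bigcup_{j>b_{i-1}}E_j$. The phase ends as soon as some group
$E_j\subseteq G_i$ has been used $j$ times since the start of the sequence. We
then set $b_i=j$, and stop if $b_i=n$. Each round uses exactly one group, and no
group $E_j$ is used more than $j$ times. So the process stops within $|\X|$
rounds, and $S$ is realizable.

Let $j>b_{i-1}$. In phases $1,\dots,i$ the true label has position at least
\[
|G_i|=2^{n+1}-2^{b_{i-1}+1}>L-2^j=k_j .
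\]
These phases contain $b_l$ labels from $E_{b_l}$ for each $l\le i$, so they last
at least $\sigma_i$ rounds in total.
\end{proof}

\begin{proof}[Proof of Item~1 of Theorem~\ref{thm:four}]
Take $n$ from the first part of Lemma~\ref{lem:bid}, and apply that part to the
bidding sequence of Lemma~\ref{lem:quota} to get an index $i$. For $j=b_{i-1}+1$
we have $\M_{k_j}(\A;S)\ge\sigma_i>Cj\ge C\,\Ld_{k_j}(\cH)$.
\end{proof}

\begin{proof}[Proof that $e$ is optimal in Theorem~\ref{thm:weighted}]
Put $c_{k_j}=\frac1j-\frac1{j+1}$ for $j<n$, put $c_{k_n}=\frac1n$, and let all
other weights vanish. Then $\sum_{l\ge j}c_{k_l}=1/j$, and
$\sum_kc_k\Ld_k(\cH)\le\sum_j j\,c_{k_j}\le1+\ln n$. On the other hand, by
Lemmas~\ref{lem:quota} and~\ref{lem:bid},
\[
\sum_kc_k\M_k(\A;S)\ge\sum_i b_i\sum_{j>b_{i-1}}c_{k_j}
=\sum_i\frac{b_i}{b_{i-1}+1}\ge(e-o(1))\ln n.\qedhere
\]
\end{proof}

\subsubsection{Paying in List Size}

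In the previous class the lists had disjoint complements, and the ranker revealed
its bids in increasing order. Now the lists themselves are disjoint, apart from
the label $0$, as are the optimal solutions in the size lower bound of
\citet{CKNY08}. The budgets are nearly equal, and the bids are revealed in
decreasing order.

\begin{proof}[Proof of Item~2 of Theorem~\ref{thm:four}]
Take $n$ from the first part of Lemma~\ref{lem:bid}, and let $N=n^2+n$ and
$\X=[N]$. Let $\Y$ be the disjoint union of $\{0\}$ and groups $E_1,\dots,E_n$
with $|E_j|=j$. Let $\cH'$ be the budget class with $A_j(x)=\{0\}\cup E_j$ and
$d_j=N-j$. Then $\Ld_{j+1}(\cH')\le N-j$.

Fix a deterministic ranker $\A$. Call a group \emph{open} until it has been used
$n$ times. Present the instances $1,\dots,n^2$, each time revealing the last
label of the union of the open groups. After these rounds all groups are closed.
The largest index of an open group, taken to be $0$ if there is none, passes
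through values $n=b_s>\dots>b_1>b_0=0$. This is a bidding sequence, so there is
an $i$ with $\sigma_i>C(b+2)$, where $b=b_{i-1}$.

Cut the sequence right after the round in which $E_{b_i}$ closes. At the start of
each retained round the groups $E_{b_1},\dots,E_{b_i}$ were open, so the true
label had position at least $\sigma_i$. Now extend the retained part to length
$N-b$ with new instances, always revealing the last label of $\Y$. Call the
result $S$. In every round of $S$ the true label has position at least
$\sigma_i$.

We check that $S$ is realizable. For $j\le b$, the length of $S$ is at most
$d_j$. For $j>b$, the group $E_j$ was closed at the cut, so $S$ contains at least
$n$ labels from $E_j$. Hence $A_j$ misses at most $N-b-n\le d_j$ of its labels.
With $k=b+2$ we conclude that
\[
\M_{Ck}(\A;S)=N-b>d_{b+1}\ge\Ld_k(\cH').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
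Give each internal node its own instance, and give the edges leaving it distinct
labels. Let $\cP$ consist of all subsequences of the branches. If
$(x,y)\circ(x',y')\in\cP$, then the node $x'$ lies below the edge $y$ of the node
$x$. Hence a complete $(k+1)$-ary tree shattered by $\cP$ appears as a
subdivision in the given tree, and $\Ld_k(\cP)\le s_k$. Now apply
Theorems~\ref{thm:four} and~\ref{thm:char} with
$\cD=\{u:u_k\le4s_k\text{ for all }k\}$.

For optimality, take $1\le C<4$ and the class $\cH$ of Theorem~\ref{thm:four}. By
Theorem~\ref{thm:char}, $\cH$ shatters a tree in which the profile $u$ of every
branch has $u_k>C\,\Ld_k(\cH)$ for some $k$. This tree has $s_k\le\Ld_k(\cH)$ for
all $k$, because subsequences of realizable sequences are realizable.
\end{proof}

\subsection{Randomized Upper Bounds}

\subsubsection{Combining List Learners}

We start with a single round. The following lemma is a version of the description
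of the convex hull of the permutations of a vector by \citet{Rado52}.

\begin{lemma}\label{lem:round}
Let $P_1,\dots,P_n$ be random lists of sizes $k_1,\dots,k_n\in[L]$, and let
$w_1,\dots,w_n\ge0$. There is a random ranking $\pi$ such that, for every label
$y$,
\[
\sum_jw_j\Pr[\pi(y)>k_j]\le\sum_jw_j\Pr[y\notin P_j].
\]
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the minimizer picks $\pi$, the
maximizer picks $y$, and the payoff is
$\sum_jw_j\bigl(1[\pi(y)>k_j]-\Pr[y\notin P_j]\bigr)$. Against a distribution $q$
over the labels, sort them by non-increasing $q(y)$. For every $j$, the top $k_j$
labels have at least as much mass as any other $k_j$ labels, so the expected
payoff is at most $0$. The lemma follows from the minimax theorem.
\end{proof}

Apply the lemma in every round to optimal randomized list learners, with weights
$c_k$, and sum over the rounds. This gives the ranker $\A'$ of
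Theorem~\ref{thm:weighted} and completes the proof of that theorem.

To control the sizes separately we let the weights change over time, as in the
approachability theorem of \citet{Bla56}. The update is the Prod rule of
\citet*{CMS07}, with several learning rates as in \citet*{GSE14}. Let $\A_j$ be
finitely many list learners with sizes $k_j$. For a ranker and an input sequence,
write
\[
\ell_{t,j}=\Pr[\pi_t(y_t)>k_j],\qquad
a_{t,j}=\Pr[\text{the list of $\A_j$ in round $t$ misses $y_t$}].
\]
Both numbers are determined by the first $t$ examples.

\begin{lemma}\label{lem:prod}
Partition the indices $j$ into sets called bands. Give each band $B$ a rate
$\zeta_B\in(0,\frac12]$ and a prior $p_B>0$, with $\sum_Bp_B\le1$. Fix any rule
that chooses, before round $t$, a probability vector $(v_{t,j})_{j\in B}$ on each
band as a function of the earlier rounds. Put
$r_{t,B}=\sum_{j\in B}v_{t,j}(\ell_{t,j}-a_{t,j})$. There is a randomized ranker
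such that, for every input sequence and every band,
\[
\sum_tr_{t,B}\le\frac{\ln(1/p_B)}{\zeta_B}+\zeta_B\sum_tr_{t,B}^2 .
\]
\end{lemma}

\begin{proof}
Let $W_{t,B}=p_B\prod_{s<t}(1+\zeta_Br_{s,B})$, which is positive since
$|r_{s,B}|\le1$. In round $t$ use the ranking of Lemma~\ref{lem:round} with the
weights $w_j=W_{t,B}\,\zeta_B\,v_{t,j}$ for $j\in B$. Whatever $y_t$ is, we get
$\sum_BW_{t,B}\zeta_Br_{t,B}\le0$. So $\sum_BW_{t,B}$ never increases, and every
$W_{t,B}$ stays at most $1$. Take logarithms and use $\ln(1+z)\ge z-z^2$, which
holds for $z\ge-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
For Item~1, use Lemma~\ref{lem:prod} with singleton bands, $p_j=1/(j^2+j)$ and
$\zeta_j=\sqrt{\ln(j^2+j)/T}$. Indices with $\zeta_j>\frac12$ may be left out,
since for them the claimed bound exceeds $T$.

For Item~2 and $j=1,\dots,\lceil\sqrt T\rceil$, let $k_j$ be the smallest size
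whose optimal regret is at most $j\sqrt T$, and let $\A_j$ be an optimal learner
of that size. Given $k$, we have $0\le\rho_k\le T$. Put
$j=\max\{1,\lceil\rho_k/\sqrt T\rceil\}$. Then $k_j\le k$, so by Item~1 the top
$k$ labels have regret at most $j\sqrt T+2\sqrt{T\ln(j^2+j)}$.
\end{proof}

\subsubsection{The Leading Constant}

Singleton bands give an overhead of the right order in Theorem~\ref{thm:rand},
but with a larger constant. We therefore group learners with nearly equal mistake
bounds into one band. There are few bands, so Lemma~\ref{lem:prod} contributes
only to the $\sqrt{R\ln\ln R}$ term. The main term comes from an ordinary experts
problem inside each band.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rand}]
All constants hidden by $O(\cdot)$ below are absolute. Choose an integer $I\ge5$
such that $(2^I-1)^2$ exceeds every finite $\R_k(\cP)$. For $16\le j<2^I$, let
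\[
k_j=\min\{k\in[L]:\R_k(\cP)\le j^2\},
\]
and let $\A_j$ be a $k_j$-list learner with at most $j^2$ expected mistakes on
realizable sequences. The sizes $k_j$ are non-increasing in $j$.

\emph{The ranker.} For each $4\le i<I$, split the integers in $[2^i,2^{i+1})$
into at most $i$ bands, each consisting of at most $\lceil2^i/i\rceil$
consecutive integers. For such a band $B$ with largest element $m$, set
\[
p_B=\frac1{2i^3},\qquad \zeta=\zeta_B=\frac{\sqrt{\ln(2i^3)}}{m},\qquad
\eta=\frac{\sqrt{2\ln m}}{m}.
\]
Then $\sum_Bp_B\le\sum_i1/(2i^2)<1$, and $\zeta,\eta\le\frac14$ because
$m\ge2^i\ge16$. For $j\in B$ we have $\ell_{t,j}\le\ell_{t,m}$, and so
\[
u_{t,j}=(\ell_{t,m}-\ell_{t,j})+a_{t,j}\in[0,2].
\]
Let $\A$ be the ranker of Lemma~\ref{lem:prod} with $v_{t,j}$ proportional to
$\prod_{s<t}(1-\eta u_{s,j})$.

Fix a realizable sequence $S$ and a band $B$. Write
$M_j=\sum_t\ell_{t,j}=\M_{k_j}(\A;S)$ and $Q=\sum_tr_{t,B}$.

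\emph{Between bands.} Since $|r_{t,B}|\le1$ and $r_{t,B}\le\ell_{t,m}$, we have
$r_{t,B}^2\le|r_{t,B}|\le2\ell_{t,m}-r_{t,B}$. Lemma~\ref{lem:prod} gives
$Q\le\zeta m^2+\zeta(2M_m-Q)$, and therefore
\begin{equation}\label{eq:outer}
Q\le\zeta(m^2+2M_m).
\end{equation}

\emph{Within the band.} Let
$\bar u_t=\sum_{j\in B}v_{t,j}u_{t,j}=\ell_{t,m}-r_{t,B}$. The total weight
$\sum_{j\in B}\prod_{s<t}(1-\eta u_{s,j})$ starts at $|B|\le m$ and is multiplied
by $1-\eta\bar u_t$ in round $t$. Hence, for every $j\in B$,
\[
\prod_t(1-\eta u_{t,j})\le m\exp\Bigl(-\eta\sum_t\bar u_t\Bigr).
\]
On $[0,\frac12]$ we have $-\ln(1-z)\le z+z^2/2+z^3$. As
$\eta u_{t,j}\le2\eta\le\frac12$, taking logarithms gives
\[
\sum_t(\bar u_t-u_{t,j})\le\frac{\ln m}{\eta}+\frac\eta2(1+4\eta)\sum_tu_{t,j}^2 .
\]
The left side equals $M_j-\sum_ta_{t,j}-Q$, which is at least $M_j-j^2-Q$. On the
right, $(g+a)^2\le3g+a$ for $g,a\in[0,1]$, so
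$\sum_tu_{t,j}^2\le3(M_m-M_j)+m^2$. Substituting the value of $\eta$ and
using~\eqref{eq:outer}, we obtain
\begin{equation}\label{eq:inner}
M_j\le j^2+m\sqrt{2\ln m}+4\ln m+\zeta(m^2+2M_m)+3\eta(M_m-M_j).
\end{equation}

\emph{Solving the inequality.} Note that $\ln m=\Theta(i)$ and
$\zeta m^2=O(m\sqrt{\ln i})$. For $j=m$, \eqref{eq:inner} gives
$(1-2\zeta)M_m\le m^2+O(m\sqrt i)$. Hence $M_m\le m^2+O(m\sqrt i)$, and
$\zeta(m^2+2M_m)=O(m\sqrt{\ln i})$.

Now let $j\in B$ satisfy $M_j\ge j^2$. Since $m-j\le m/i$,
\[
M_m-M_j\le m^2-j^2+O(m\sqrt i)=O(m^2/i).
\]
So the last term of~\eqref{eq:inner} is $O(m/\sqrt i)$. Also,
$m\sqrt{2\ln m}-j\sqrt{2\ln j}=O((m-j)\sqrt i)=O(m/\sqrt i)$. As $m<2j$, we
conclude that
\begin{equation}\label{eq:final}
M_j\le j^2+j\sqrt{2\ln j}+O\bigl(j\sqrt{\ln\ln j}\bigr).
\end{equation}
This bound is trivial when $M_j<j^2$, so it holds for all $j$.

Finally, the bound in the theorem increases with $R$, so it suffices to treat
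$R=\max\{\R_k(\cP),16\}<\infty$. Let $j=\max\{16,\lceil\sqrt R\rceil\}$. Then
$k_j\le k$, so $\M_k(\A;S)\le M_j$. Since $j=\sqrt R+O(1)$, the right side
of~\eqref{eq:final} is $R+\sqrt{R\ln R}+O(\sqrt{R\ln\ln R})$.
\end{proof}

\subsection{Randomized Lower Bound}

The adversary works in two phases. The first is pure noise. In expectation the
ranker errs about equally often at all the relevant sizes, while one of the
reference lists is lucky and saves part of its budget. The second phase turns all
of that list's remaining budget into mistakes of the ranker.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rand}]
Asymptotic notation refers to $R\to\infty$ with $\varepsilon$ fixed.

\emph{The class.} Set
\[
\mu=\lfloor(1-\tfrac\varepsilon2)R\rfloor,\quad
\Delta=\lceil\sqrt\mu\,\ln\mu\rceil,\quad
n=\Bigl\lfloor\frac{\sqrt\mu}{\ln^2\mu}\Bigr\rfloor,\quad
z=(1-\tfrac\varepsilon2)\sqrt{\mu\ln\mu},\quad
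\Lambda=\lceil R\rceil .
\]
The budgets are $d_j=\mu+j\Delta$ for $j\in[n]$. As $n\Delta=o(\mu)$, they are all
at most $R$. Let $g_0=0$ and $g_j=\Lambda^n+\Lambda^{n-1}+\dots+\Lambda^{n-j+1}$.
Then
\begin{equation}\label{eq:gaps}
\frac{g_i-g_{i-1}}{g_n-g_{i-1}}\ge1-\frac1\Lambda\qquad\text{for all }i\in[n].
\end{equation}
Let $L=ng_n+1$, $\Y=\{0,\dots,L-1\}$ and $k_j=L-g_j$, so that
$L=k_0>k_1>\dots>k_n\ge1$. Partition $\Y\setminus\{0\}$ into sets
$F_1,\dots,F_n$ of size $g_n$, and choose $E_j\subseteq F_j$ of size $g_j$. On the
domain $\X=\{1,2\}\times\mathbb N$, define
\[
A_j(1,t)=\Y\setminus E_j,\qquad A_j(2,t)=\{0,\dots,k_j-1\}.
\]
Let $\cH$ be the resulting budget class. By Claim~\ref{clm:budget},
$\Ld_{k_j}(\cH)\le d_j\le R$. Fix a randomized ranker $\A$. We construct a random
sequence $S$.

\emph{First phase.} Draw $T$ from the Poisson distribution with mean
$\mu L/g_n$. Present $(1,1),\dots,(1,T)$ with independent uniform labels. Let
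$N_j$ be the number of labels that fall in $F_j$. The $N_j$ are independent
Poisson variables with mean $\mu$, and $A_j$ misses at most $N_j$ labels. Let $W$
be the contribution of this phase to $\M_{k_1}(\A;S)$. A uniform label lies
outside the top $k_1$ with probability $g_1/L$, so by~\eqref{eq:gaps},
\[
\E[W]=\mu\,g_1/g_n\ge\mu-1 .
\]

Let $G$ be the event that $|N_j-\mu|\le\Delta/2$ for all $j$ and
$\min_jN_j\le\mu-z$. By the Chernoff bound, the first condition fails with
probability at most $2n\exp(-\ln^2\mu/12)$. For the second condition, Stirling's
formula gives
\[
\Pr[N_j=\mu-s]=(1+o(1))(2\pi\mu)^{-1/2}e^{-s^2/(2\mu)}
\]
uniformly over integers $0\le s\le\mu^{0.6}$. Summing over
$z\le s\le z+\sqrt\mu$ shows that
\[
q:=\Pr[N_j\le\mu-z]\ge\mu^{-(1-\varepsilon/2)^2/2-o(1)} .
\]
Since $n=\mu^{1/2-o(1)}$, the second condition fails with probability
$(1-q)^n\le\exp(-\mu^{\Omega(1)})$. Thus $\Pr[G^c]$ decays faster than any power
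of $\mu$. As $0\le W\le T$ and $\E[T^2]=O(\mu^3)$, the Cauchy--Schwarz inequality
yields
\begin{equation}\label{eq:phaseone}
\E[W\mid G]\ge\E[W]-\sqrt{\E[T^2]\Pr[G^c]}\ge\mu-1-o(1).
\end{equation}

\emph{Second phase.} Assume that $G$ holds. Let $i$ minimize $N_i$, and put
$D=d_i-N_i$, so that $0<D\le R$. Present $(2,1),(2,2),\ldots$ with independent
labels that are uniform on $\{0,\dots,k_{i-1}-1\}$. Stop once $D$ of them have
fallen outside $\{0,\dots,k_n-1\}$. Given the first phase, the expected number of
rounds is $Dk_{i-1}/(g_n-g_{i-1})$.

The sequence $S$ formed by the two phases is realizable. For $j<i$, the list
$A_j$ misses nothing in the second phase, and $N_j\le\mu+\Delta/2\le d_j$. For
$j\ge i$, it misses at most $N_j+D=d_i+(N_j-N_i)$ labels in total. This equals
$d_j$ if $j=i$, and it is at most $d_i+\Delta\le d_j$ if $j>i$.

In each round of the second phase, the top $k_i$ labels of any ranking omit at
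least $k_{i-1}-k_i=g_i-g_{i-1}$ of the $k_{i-1}$ possible labels. Whether a round
is played depends only on the earlier rounds. So, given the first phase, the
expected contribution of the second phase to $\M_{k_i}(\A;S)$ is at least
\[
\frac{Dk_{i-1}}{g_n-g_{i-1}}\cdot\frac{g_i-g_{i-1}}{k_{i-1}}
\ge D\Bigl(1-\frac1\Lambda\Bigr)\ge d_i-N_i-1 .
\]

\emph{Conclusion.} Since $k_i\le k_1$, the first phase contributes at least $W$
to $\M_{k_i}(\A;S)$. On $G$ we have $N_i\le\mu-z$. Together
with~\eqref{eq:phaseone}, this gives
\[
\E\bigl[\M_{k_i}(\A;S)-d_i\mid G\bigr]\ge(\mu-1-o(1))-(\mu-z)-1=z-2-o(1).
\]
Hence, for large $R$, some realizable $S$ and some $i$ satisfy
$\M_{k_i}(\A;S)\ge\Ld_{k_i}(\cH)+z-3$. Finally,
$z=((1-\frac\varepsilon2)^{3/2}+o(1))\sqrt{R\ln R}$ and
$(1-\frac\varepsilon2)^{3/2}>1-\varepsilon$, so
$z-3\ge(1-\varepsilon)\sqrt{R\ln R}$.
\end{proof}

\section{Future Research}\label{sec:future}

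\begin{enumerate}
\item For which pairs $\alpha,\beta\ge1$ does every class have a deterministic
ranker with $\M_{\alpha k}\le\beta\,\Ld_k$ for all $k$? Theorem~\ref{thm:four}
settles the cases $\alpha=1$ and $\beta=1$, but not the curve between $(1,4)$ and
$(4,1)$.
\item The constant $4$ is approached as the number of labels grows. What is the
exact price with $L$ labels, or when only the sizes $1,\dots,K$ matter?
\item Theorem~\ref{thm:agn} is within a constant factor of the optimal regret
$\rho_k$ when $\rho_k\ge\sqrt T$. Can one ranker achieve regret $O(\rho_k)$ for
all $k$, including the sizes whose optimal regret is much smaller?
\item Our rankers run many list learners in parallel. Is there a Perceptron with
one weight vector per label that matches the mistake bound of the List Perceptron
for every $k$, up to a constant factor?
\end{enumerate}

\end{document}
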